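# Tensor Network Contraction Ordering to Within One Multiplication per Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

It is NP-hard to find the contraction sequence of a tensor network with the fewest multiplications (the OMS problem). We study how hard this search is compared with the contraction itself. Consider a connected network of $n$ tensors in which each index lies on at most two tensors and all dimensions are powers of one integer, and let $\mathrm{OPT}$ be its minimal operation number. We give a randomized algorithm that finds a sequence with at most $\mathrm{OPT}+\varepsilon n$ multiplications in time $\mathrm{OPT}^{O(\log\log n+\log(1/\varepsilon))}$. In particular, it is a $(1+\varepsilon)$-approximation. The algorithm can also obey a limit on tensor sizes exactly, and is then fixed-parameter tractable in that limit and $1/\varepsilon$. Finally, we show that $\mathrm{OPT}$ is exactly the least number of multiplications in any monotone circuit for the network.

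## 1 Introduction

Tensor network contraction underlies much of quantum circuit simulation and many-body physics, and its cost depends heavily on the order in which tensors are combined. Minimizing the total number of multiplications (OMS) is NP-hard [2]. Xu et al. [1] proved that this holds even on trees, and that minimizing only the most expensive step (CMS) is also NP-hard. They regard CMS as the easier problem and suggest using it in place of OMS.

However, NP-hardness compares the search with the size of the network's description. Anyone who goes on to contract the network spends $\mathrm{OPT}$ operations anyway, which may be exponentially more. Two questions follow. How close to $\mathrm{OPT}$ can we get in time not much more than polynomial in $\mathrm{OPT}$? On this time scale, is it still necessary to replace OMS by CMS?

Published guarantees leave a wide gap. Exact search [3] takes exponential time, and the polynomial algorithm of [4] is restricted to linear sequences on trees. Treewidth algorithms can be applied to the line graph [5, 6], but they control only the largest step, so their guarantees for the total lose a factor $n$. For networks with all dimensions equal to 2, the best general bounds that we know in the literature are as follows.

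| Method | Operation number | Search time |
|---|---|---|
| Korhonen [7] | $n\cdot\mathrm{OPT}^2$ | $\mathrm{OPT}^{O(1)}$ |
| Korhonen and Lokshtanov [8], approximate | $n\cdot\mathrm{OPT}^{1+\varepsilon}$ | $\mathrm{OPT}^{O(\varepsilon^{-1}\log\log\mathrm{OPT})}$ |
| Korhonen and Lokshtanov [8], exact | $n\cdot\mathrm{OPT}$ | $\mathrm{OPT}^{O(\log\mathrm{OPT})}$ |
| Dynamic programming over all small cuts | $\mathrm{OPT}$ | $\mathrm{OPT}^{O(\log n)}$ |
| **This work** | $\mathrm{OPT}+n/\log n$ | $\mathrm{OPT}^{O(\log\log n)}$ |

In this work we address both questions for connected networks whose dimensions are powers of a common base. These include networks of uniform dimension and qubit circuits, with any topology. Our algorithm optimizes the total directly. Its error is below one multiplication per tensor, however large $\mathrm{OPT}$ is.

Firstly, we prove that a network can be split along a suitable cut at an additive cost that depends only on the size of that cut. Secondly, we prove that a network with no such cut has few relevant intermediate tensors, so it can be solved exactly.

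A search time polynomial in the description alone cannot be expected. Bonnet [9] proved that it is NP-hard to approximate the carving width of cubic graphs within any constant. If every edge has dimension $2^{\lceil\log n\rceil}$, a sequence of cost at most $2\,\mathrm{OPT}$ gives such an approximation.

## 2 Definitions and Terminologies

Logarithms are to base 2 unless a base is shown, and $\log\log n$ is read as at least 1.

**Tensor Network**: A network has $n\ge2$ tensors. Each index lies on two different tensors (a dummy index) or on one (a free index). We assume that the network is connected. Except in Theorem 5, every dimension is a positive power of an integer $D\ge2$, and an index of dimension $D^m$ is drawn as $m$ parallel edges.

If there are free indices, we attach them to one new vertex $V_0$, as in the reduction from CMS to CMS-0 in [1]. The result is a connected loopless multigraph $G=(V,E)$. All graphs below are of this kind.

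**Cut and Bond**: For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $f(S)=|\delta(S)|$. Contracting a group $S$ of tensors gives a tensor with $D^{f(S)}$ entries. A *cut* is a partition $(X,Y)$ of $V$ into nonempty sets, and its *value* is $f(X)$. It is a *bond* if $G[X]$ and $G[Y]$ are connected. Equivalently, $\delta(X)$ does not properly contain the edge set of another cut. We write $G/X$ for $G$ with $X$ merged into one vertex and loops deleted.

**Contraction Tree** [6]: This is a tree $T$ with leaf set $V$ whose other vertices, called *nodes*, have degree 3. Each edge of $T$ divides $V$ into two *sides*. The three branches at a node $\nu$ give three sides $A,B,C$, and the *time power* of $\nu$ is
$$p(\nu)=\tfrac12\bigl(f(A)+f(B)+f(C)\bigr).$$
This is the number of edges joining two different sets among $A,B,C$. We put
$$\mathrm{cost}(T)=\sum_\nu D^{p(\nu)},\qquad \mathrm{cost}^*(T)=\mathrm{cost}(T)+\min_{S\text{ a side}}D^{f(S)}.$$

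**Operation Number**: This is the total number of scalar multiplications in a sequence of pairwise contractions. Outer products are allowed. With free indices, sequences correspond to contraction trees rooted at $V_0$, and the operation number is $\mathrm{cost}(T)$. Without free indices, one also chooses an edge of $T$ for the last step, and the best choice gives $\mathrm{cost}^*(T)$. The minimum over all sequences is $\mathrm{OPT}$. Every step costs at least 2, so $\mathrm{OPT}\ge n$.

**Space Power**: This is the largest value of $f$ on a side of $T$. Given $k\ge1$, a tree is *feasible* if its space power is at most $k$, that is, if no tensor has more than $D^k$ entries. Let $\mathrm{opt}(G)$ be the least cost of a feasible tree, and let $\mathrm{OPT}_k$ be the least operation number of a feasible sequence.

**Balanced Cut**: Fix an integer $q\ge2$, and put
$$g(s)=qD^{7s}.$$
A cut $(X,Y)$ is *balanced* if both $|X|$ and $|Y|$ are at least $g(f(X))$.

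## 3 Proof of Network Splitting

In this section we reduce OMS to graphs with no balanced cut of small value. We begin with the shape of an optimal tree. All proofs are in the Appendix.

**Theorem 1**: *If $G$ has a feasible tree, it has a feasible tree of minimum cost with the following property. For every side $A$, either $G[A]$ is connected, or some vertex $v\notin A$ is incident with every edge of $\delta(A)$. The same holds for $\mathrm{cost}^*$.*

This is a version, for total cost under a space limit, of the bond carvings of Seymour and Thomas [10] and the restrictions on outer products in [3].

Trees of $G/X$ and $G/Y$ can be glued along the cut $(X,Y)$, and their costs add. Hence $\mathrm{opt}(G)\le\mathrm{opt}(G/X)+\mathrm{opt}(G/Y)$. The central step of this work is an approximate converse.

**Theorem 2**: *Let $(X,Y)$ be a balanced cut of $G$ of the smallest possible value $t$, and suppose $t\le k$. Then $(X,Y)$ is a bond, and*
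$$\mathrm{opt}(G/X)+\mathrm{opt}(G/Y)\le\mathrm{opt}(G)+D^{5t}.$$

The error does not depend on $k$, $n$ or $\mathrm{opt}(G)$. To see the difficulty, suppose that an optimal sequence absorbs $X$ into a huge tensor in small portions. Absorbing all of $X$ at once can cost many times more than any one of those steps. We show that there are then so many portions that their combined savings pay for the single large step.

Rearranging a decomposition around a well-chosen separation is a classical way to preserve a maximum width [11, 12, 13]. Splitting along small cuts with two large sides goes back to [14, 15]. The new ingredient is the accounting that preserves the sum of all step costs up to an additive term.

## 4 Why Unsplittable Networks Have Few Bonds

By Theorem 1, exact optimization mainly requires a list of the bonds of value at most $k$. A general graph can have about $(n/k)^k$ of them. In this section we show that there are far fewer once balanced cuts are excluded. Put
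$$\lambda=\log\bigl(2+\min\{k,\log n\}\bigr).$$

**Theorem 3**: *Let $G$ have at most $n+1$ vertices and maximum degree at most $k$, and let $1\le t\le k$. Suppose that $G$ has no balanced cut of value less than $t$. Then a randomized algorithm lists all bonds of value at most $t$, with probability at least $1-1/(9nk)$, in time*
$$D^{O(k\lambda)}\,q^{O(k)}\,n^{O(1)}.$$

The algorithm uses random edge contraction, as in Karger and Stein [16], organized in Borůvka rounds. Easo, Severo and Tassion [17] bound the number of minimal cutsets of infinite graphs under stronger isoperimetric conditions. Here the boundary of a set is only known to grow logarithmically with its size, and this is the source of the factor $\lambda$.

## 5 Proof of Near-Optimality

We now split along smallest balanced cuts for as long as possible, and solve the remaining graphs exactly.

**Theorem 4**: *Consider a connected network of $n$ tensors whose dimensions are powers of $D$. Let $0<\varepsilon\le1$, and suppose that some sequence has space power at most $k$. A randomized algorithm finds, with probability at least $2/3$, a sequence with space power at most $k$ and operation number at most*
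$$\mathrm{OPT}_k+\varepsilon n.$$
*Its running time is $D^{O(k\lambda)}(2/\varepsilon)^{O(k)}n^{O(1)}$.*

Since $\lambda=O(\log(k+1))$, the exponent of $n$ is an absolute constant. Since also $\lambda=O(\log\log n)$, trying successive values of $k$ gives our main result for OMS.

**Corollary 1**: *For a connected network whose dimensions are powers of one integer, and for $0<\varepsilon\le1$, a randomized algorithm finds, with probability at least $2/3$, a sequence with operation number at most*
$$\mathrm{OPT}+\varepsilon n\le(1+\varepsilon)\,\mathrm{OPT}$$
*within time $\mathrm{OPT}^{O(\log\log n+\log(1/\varepsilon))}$. It does not need to know $\mathrm{OPT}$.*

Xu et al. [1] also observe that contracting many tensors at once can have a smaller operation number than every pairwise sequence. That count treats a product of many factors as one operation. If each multiplication of two numbers is counted, no subtraction-free method does better.

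To state this, define a *monotone circuit* to have the tensor entries (as distinct variables) and positive constants as inputs, and binary gates $+$ and $\times$.

**Theorem 5**: *For a network with arbitrary dimensions, the least number of multiplication gates in a monotone circuit that computes all entries of the result, as polynomials, is exactly $\mathrm{OPT}$.*

The proof applies the parse-tree method of Jerrum and Snir [18]. Asymptotic bounds of this kind for homomorphism polynomials appear in [19]. By Theorem 5, the sequence in Corollary 1 is within $\varepsilon n$ multiplications of the best monotone circuit.

## 6 Conclusion and Open Problems

For connected networks whose dimensions are powers of a common base, OMS can be solved to within a fraction of one multiplication per tensor, in randomized time only slightly superpolynomial in the contraction cost. On this time scale, the factor $n$ in the passage from CMS to OMS can be avoided. The constants in our exponents are large, and we make no claim about practical speed.

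Three problems remain open. First, can the exponent $\log\log n$ be replaced by a constant? Second, can the error $\varepsilon n$ be removed at a similar running time? Third, does Corollary 1 hold for arbitrary dimensions? The proof of Theorem 2 uses the fact that two different tensor sizes differ by a factor of at least $D$, so it does not cover that case.

## References

[1] J. Xu, H. Zhang, L. Liang, L. Deng, Y. Xie, G. Li. NP-hardness of tensor network contraction ordering. arXiv:2310.06140, 2023.

[2] C.-C. Lam, P. Sadayappan, R. Wenger. On optimizing a class of multi-dimensional loops with reductions for parallel execution. *Parallel Process. Lett.* 7, 1997.

[3] R. Pfeifer, J. Haegeman, F. Verstraete. Faster identification of optimal contraction sequences for tensor networks. *Phys. Rev. E* 90, 2014.

[4] M. Stoian, R. Milbradt, C. Mendl. On the optimal linear contraction order of tree tensor networks, and beyond. arXiv:2209.12332.

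[5] I. Markov, Y. Shi. Simulating quantum computation by contracting tensor networks. *SIAM J. Comput.* 38, 2008.

[6] B. O'Gorman. Parameterization of tensor network contraction. arXiv:1906.00013, 2019.

[7] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS*, 2021.

[8] T. Korhonen, D. Lokshtanov. An improved parameterized algorithm for treewidth. *STOC*, 2023.

[9] É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

[10] P. Seymour, R. Thomas. Call routing and the ratcatcher. *Combinatorica* 14, 1994.

[11] N. Robertson, P. Seymour. Graph minors X. Obstructions to tree-decomposition. *J. Combin. Theory B* 52, 1991.

[12] P. Bellenbaum, R. Diestel. Two short proofs concerning tree-decompositions. *Combin. Probab. Comput.* 11, 2002.

[13] H. Bodlaender, A. Koster. Safe separators for treewidth. *Discrete Math.* 306, 2006.

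[14] K. Kawarabayashi, M. Thorup. The minimum $k$-way cut of bounded size is fixed-parameter tractable. *FOCS*, 2011.

[15] R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, M. Pilipczuk. Designing FPT algorithms for cut problems using randomized contractions. *SIAM J. Comput.* 45, 2016.

[16] D. Karger, C. Stein. A new approach to the minimum cut problem. *J. ACM* 43, 1996.

[17] P. Easo, F. Severo, V. Tassion. Counting minimal cutsets and $p_c<1$. arXiv:2412.04539, 2024.

[18] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.

[19] B. Komarath, A. Pandey, C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*, 2022.

## Appendix

### I Proof of Theorem 1

*Proof*: Among the feasible trees that minimize the objective, choose $T$ to minimize $\sum_\nu3^{p(\nu)}$. We use two modifications. Each preserves feasibility, does not increase $\sum_\nu b^{p(\nu)}$ for any $b\ge2$, and strictly decreases it for $b=3$. Neither increases the smallest value of $f$ on a side. So neither can be applied to $T$, for either objective.

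**Claim 1.** *Let $A$ be a disconnected side, formed from the sides $A'$ and $A''$ at a node $\nu$. Then no edge joins $A'$ and $A''$.*

Otherwise some component $K$ of $G[A]$ meets both $A'$ and $A''$. Let $L=A\setminus K$. Replace the rooted subtree on $A$ by its restrictions to $K$ and to $L$, joined at a new node. For $Z\subseteq A$ we have $f(Z)=f(Z\cap K)+f(Z\cap L)$. So feasibility is kept, and the smallest side value does not grow.

The power $p$ of a node of the subtree splits accordingly as $p_K+p_L$. If the node survives in both restrictions, then $p_K,p_L\ge1$, and hence $b^{p_K}+b^{p_L}\le b^p$. If it survives in at most one, its cost does not grow either.

It remains to pay for the new node. At $\nu$ we have $p_K\ge f(K)+1\ge2$ and $p_L\ge f(L)\ge1$. So the new node has power $f(K)+f(L)\le p-1$.

- If $\nu$ does not survive in the restriction to $L$, its one copy and the new node cost at most $2b^{p-1}$.
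- If it does survive, then $p_L\ge2$, because the two parts of $L$ are adjacent or each has an edge leaving $A$. The two copies and the new node then cost at most $2b^{p-2}+b^{p-1}$.

Both bounds are at most $b^p$, strictly so for $b=3$. This proves Claim 1.

**Claim 2.** *If a node has sides $A,B,C$ and $A$ is disconnected, then $A\cup B$ or $A\cup C$ is disconnected.*

Suppose that both are connected. By Claim 1, each of $A',A''$ then has an edge to $B$ and an edge to $C$. Also
$$f(A'\cup B)+f(A''\cup B)=f(B)+f(C)\le2k,$$
so we may assume $f(A'\cup B)\le k$.

Replace the nodes $(A',A'',B\cup C)$ and $(A,B,C)$ by the nodes $(A',B,A''\cup C)$ and $(A'',C,A'\cup B)$. If $(A,B,C)$ has power $p$, both new nodes have power at most $p-1$. So the cost strictly decreases for every $b\ge2$. The only cut lost is that of $A$, and $f(A')\le f(A)$. This proves Claim 2.

Now let $A$ be a disconnected side whose complement is not a single vertex. By Claim 2 there is a larger disconnected side $A\cup B$, and by Claim 1 we have $\delta(A)\subseteq\delta(A\cup B)$. Repeating this, we reach a side $V\setminus\{v\}$. Hence $v\notin A$ and $\delta(A)\subseteq\delta(\{v\})$. $\blacksquare$

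### II Proof of Theorem 2

*Proof*: Since $G$ is connected, $t\ge1$. The complement of any subset of $X$ has at least $g(t)$ vertices. So the minimality of $t$ gives
$$Z\subseteq X,\ f(Z)<t\quad\Longrightarrow\quad |Z|<g(f(Z)).\tag{1}$$
The same holds for $Y$. If $G[X]$ had several components, their values $s_i\ge1$ would sum to $t$, and (1) would give $|X|<\sum_i g(s_i)\le g(t)$. So $G[X]$ is connected, as is $G[Y]$, and the cut is a bond.

Assume that $\mathrm{opt}(G)$ is finite, and take an optimal tree $T$ as in Theorem 1. Put $h=g(t-1)\ge2$.

**Step 1: The core.** For a side $Z$, let $i_X(Z)$ and $i_Y(Z)$ count the edges of $\delta(Z)$ with both ends in $X$ and with both ends in $Y$, respectively. Let $r(Z)$ count the edges of $\delta(X)$ whose end in $X$ lies in $Z$. Thus $f(Z\cap X)=i_X(Z)+r(Z)$.

Call $Z$ *heavy* if $|Z\cap X|\ge h$. By (1), a heavy side has $f(Z\cap X)\ge t$. Therefore
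$$Z\text{ heavy}\ \Longrightarrow\ i_X(Z)\ge t-r(Z),\qquad V\setminus Z\text{ heavy}\ \Longrightarrow\ i_X(Z)\ge r(Z).\tag{2}$$

The *core* consists of the edges of $T$ with two heavy sides. Some edge of $T$ has at least a third of $X$ on each side, and $|X|\ge3h$, so the core is nonempty. It is a subtree, since an edge between two core edges is again a core edge. It contains no leaf of $T$, since $h\ge2$.

Let $e_X$ be a core edge that minimizes $i_Y$, and let $a$ be this minimum. Call a side *outward* if it is a side of $e_X$, or the side of another edge that faces away from $e_X$. The complement of an outward side $Z$ is heavy. Removing the vertices of $X$ from $Z$ deletes at least $i_X(Z)$ boundary edges and creates at most $r(Z)$. Hence
$$f(Z)-f(Z\cap Y)\ge i_X(Z)-r(Z)\ge0\qquad(Z\text{ outward}).\tag{3}$$

**Step 2: The two new trees.** Attach a new leaf, representing the merged set $X$, at the midpoint of $e_X$. Keep the subtree spanned by this leaf and $Y$, and suppress vertices of degree 2. This gives a tree $T_Y$ of $G/X$. It is feasible by (3) and $t\le k$. The attachment node, if it survives, costs
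$$J_X=D^{a+t}.$$

A node $\nu$ of $T$ has two outward sides $A,C$, and $A\cup C$ is outward too. The node survives in $T_Y$ exactly when $A$ and $C$ both meet $Y$. Its power there is the integer
$$p_Y(\nu)=\tfrac12\bigl(f(A\cap Y)+f(C\cap Y)+f((A\cup C)\cap Y)\bigr).$$
We define $p_Y(\nu)$ by this formula for every node. By (3),
$$p(\nu)-p_Y(\nu)\ge\tfrac12\bigl(i_X(A)-r(A)\bigr)+\tfrac12\bigl(i_X(C)-r(C)\bigr),\tag{4}$$
and both terms on the right are nonnegative.

Exchanging the roles of $X$ and $Y$ defines $e_Y$, a feasible tree $T_X$ of $G/Y$, the number $J_Y$, and powers $p_X(\nu)\le p(\nu)$.

Among the edges counted by $p(\nu)$, let $i_X(\nu)$ lie inside $X$ and let $i_Y(\nu)$ lie inside $Y$. Then
$$p_X(\nu)\le i_X(\nu)+t,\qquad p_Y(\nu)\le i_Y(\nu)+t,\qquad i_X(\nu)+i_Y(\nu)\le p(\nu).\tag{5}$$

**Step 3: The old nodes.** Define the *gain* of $\nu$ as $D^{p(\nu)}$ minus the costs of its surviving copies. It is nonnegative if at most one copy survives. In every case $(D^p-D^{p_X})(D^p-D^{p_Y})\ge0$, so by (5),
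$$D^{p_X}+D^{p_Y}\le D^p+D^{p_X+p_Y-p}\le D^p+D^{2t}.$$
Thus every gain is at least $-D^{2t}$.

At most $2t$ nodes survive in both trees. To see this, mark the midpoints of $e_X$ and $e_Y$, and the leaves that are ends of edges of $\delta(X)$. At a node that survives twice, a branch containing neither midpoint has a side $Z$ that meets both $X$ and $Y$. By Theorem 1, either $Z$ or some $Z\cup\{v\}$ is connected, so $Z$ contains a marked leaf. Hence all three branches contain marks. The subtree spanned by at most $2t+2$ marks has at most $2t$ branching nodes.

Let $\Gamma$ be the sum of the positive gains. We have shown
$$\mathrm{cost}(T_X)+\mathrm{cost}(T_Y)\le\mathrm{cost}(T)-\Gamma+2tD^{2t}+J_X+J_Y.\tag{6}$$

**Step 4: The attachment nodes.** We claim that
$$J_X\le\max\{D^{2t+1},\ \Gamma/2\}.\tag{7}$$
Suppose not, so that $a\ge t+2$ and $\Gamma<2J_X$. We will deduce that $|X|<g(t)$.

Call a node a *2-node* or a *3-node* if it is incident with exactly two or three core edges. At such a node $\nu$, name the sides so that $B$ faces $e_X$ and $A$ belongs to another core edge. Both are heavy. Let $C$ be the third side, and put
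$$s(\nu)=\min\{f(C\cap X),\ t-1\}.$$
We have $i_Y(\nu)\ge a$ and $r(A)+r(B)+r(C)=t$. So (2) gives
$$p(\nu)\ge a+\tfrac12\bigl(i_X(A)+i_X(B)+i_X(C)\bigr)\ge a+\tfrac12\bigl(t+f(C\cap X)\bigr).$$
Since $s(\nu)\le t-1$, it follows that
$$g(s(\nu))=hD^{7(s(\nu)-t+1)}\le hD^{(s(\nu)-t+1)/2}\le h\sqrt D\;\frac{D^{p(\nu)}}{J_X}.\tag{8}$$

Say that a 2-node or 3-node *drops* if $p_Y(\nu)\le p(\nu)-1$. By (5), every such node has $p_X(\nu)\le p(\nu)-a+t\le p(\nu)-2$. So a dropping node has gain at least $D^{p(\nu)}/4$. The total cost of the dropping nodes is therefore at most $4\Gamma<8J_X$, and (8) gives
$$\sum_{\nu\text{ drops}}g(s(\nu))\le8\sqrt D\,h.\tag{9}$$
At a 2-node or 3-node that does not drop, (4) forces $i_X(A)=r(A)$ and $i_X(C)=r(C)$.

Every vertex of $X$ lies in a side that hangs off the core, either at a 2-node or at an end of the core. These sides are pairwise disjoint and are not heavy. We count their vertices in $X$.

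*Sides at 2-nodes.* By (1), such a side $C$ has $|C\cap X|<g(s(\nu))$. Suppose that $\nu$ does not drop, so that $f(C\cap X)=2r(C)$. If $r(C)=0$, then $C\cap X$ is empty. Otherwise put $m=t-1-s(\nu)\ge0$. Then $t\le2r(C)+1+m\le4r(C)\,2^m$, and hence
$$g(s(\nu))\le h\,2^{-m}\le\frac{4h\,r(C)}{t}.$$
The numbers $r(C)$ sum to at most $t$. So the 2-nodes that do not drop contribute at most $4h$ vertices in total.

*Sides at the ends.* If there are $n_3$ 3-nodes, the core has $n_3+2$ ends, and each contributes fewer than $2h$ vertices. At a 3-node the side $C$ is heavy, so $g(s(\nu))=h$.

If a 3-node does not drop, then (2) gives $r(A)=r(C)=t/2$. There is at most one such node. Indeed, if one lay in an outward branch of another, that branch would have $r=t$. Otherwise their sets $A\cup C$ would be disjoint, and each would have $r=t$. Both cases are impossible. So the ends contribute at most $6h$, plus $2g(s(\nu))$ for each dropping 3-node.

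Adding these contributions and using (9), we get
$$|X|\le10h+16\sqrt D\,h<D^7h=g(t).$$
This contradiction proves (7). The same bound holds for $J_Y$ by symmetry.

Finally, (6) and (7) give
$$\mathrm{cost}(T_X)+\mathrm{cost}(T_Y)\le\mathrm{cost}(T)+(2t+2D)D^{2t}\le\mathrm{opt}(G)+D^{5t}.\qquad\blacksquare$$

### III Proof of Theorem 3

*Proof*: Let $N=|V|$. One *trial* builds partitions $\Pi_0,\Pi_1,\dots$ of $V$, starting from the singletons. A block is *active* if it has at most $N/2$ vertices. In round $j$, every active block $Q$ of $\Pi_j$ independently picks a uniformly random edge of $\delta(Q)$. Merging along the picked edges gives $\Pi_{j+1}$.

By induction, an active block of $\Pi_j$ has at least $2^j$ vertices. So only the block $V$ remains after $R=\lfloor\log N\rfloor$ rounds.

**Step 1: Boundaries of active blocks.** Let $\psi_j$ be the least $s\in\{1,\dots,t\}$ such that $s=t$ or $g(s)>2^j$. There is no balanced cut of value below $t$, so every active block $Q$ of $\Pi_j$ has $f(Q)\ge\psi_j$.

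If $t>1$, at most $\log q+8\log D$ rounds have $\psi_j=1$. For $1<s<t$, the equality $\psi_j=s$ requires $g(s-1)\le2^j<g(s)$. This holds for at most $8\log D$ rounds, and only if $s\le1+\log N$. Summing a harmonic series gives
$$\Lambda:=\sum_{j<R}\frac1{\psi_j}\le\log q+O(\lambda\log D)+\frac{\log N}{t}.\tag{10}$$

**Step 2: Expressing a bond by blocks.** Fix a bond $(S,V\setminus S)$ of value at most $t$. We show that, with probability at least $2^{-6t\Lambda}$, the trial has active blocks $Q_1,\dots,Q_m$ with
$$\delta(S)=\delta(Q_1)\,\triangle\cdots\triangle\,\delta(Q_m),\qquad\sum_i f(Q_i)\le3t.\tag{11}$$

For the analysis, maintain a set $S'$ that is a union of current blocks, starting from $S'=S$. Before each round, as long as some active block $Q$ has more than two thirds of $\delta(Q)$ in $\delta(S')$, replace $S'$ by $S'\triangle Q$. This *flip* lowers $f(S')$ by more than $f(Q)/3$. So $f(S')\le t$ throughout, and the flipped blocks have total value at most $3t$.

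After the flips, let $x_Q\le2/3$ be the fraction of $\delta(Q)$ that lies in $\delta(S')$. Summing over active blocks gives $\sum_Qx_Q\le2t/\psi_j$. Since $1-x\ge2^{-3x}$ on $[0,2/3]$, no edge of $\delta(S')$ is picked with probability at least $2^{-6t/\psi_j}$. In that event $S'$ remains a union of blocks.

If this happens in every round, then $\delta(S')=\emptyset$ at the end. The blocks flipped an odd number of times then satisfy (11).

**Step 3: Listing these expressions.** Link two of the $Q_i$ if their boundaries share an edge, and consider the connected classes under this relation. Different classes use disjoint sets of edges. So the symmetric difference of the boundaries in one class has the form $\delta(U)$ and is contained in $\delta(S)$. Since the cut is a bond, one class gives all of $\delta(S)$. We may therefore assume that the $Q_i$ form a single class.

We describe this class by a search. Start a queue with one boundary edge. For the edge at the front, name the blocks of the class that have it in their boundary and have not yet been named. Append their boundary edges to the queue, write a separator, and remove the front edge.

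An edge lies in the boundary of at most $2R$ active blocks, so $2R+1$ symbols suffice. By (11), the string has length at most $6t+1$. Thus there are at most $|E|(2R+1)^{6t+2}$ descriptions. The algorithm decodes all of them and keeps those that give bonds of value at most $t$.

There are fewer than $2^N$ bonds. By a union bound, $\lceil2^{6t\Lambda}(N+\ln(9nk))\rceil$ independent trials find them all with the stated probability. By (10),
$$2^{6t\Lambda}\le q^{6k}D^{O(k\lambda)}N^6.$$
Also $(2R+1)^{6t+2}\le2^{O(k\lambda)}N^{O(1)}$. This is immediate if $k\ge\log N$, and otherwise it follows from $(\log N)^k\le k^kN$. The running time follows. $\blacksquare$

### IV Proof of Theorem 4

*Proof*: Put $q=\max\{2,\lceil1/\varepsilon\rceil\}$. Since a feasible tree exists, $G$ has maximum degree at most $k$. We apply the following recursive procedure.

1. For $t=1,\dots,k$, run the algorithm of Theorem 3. As soon as it lists a balanced bond $(X,Y)$, solve $G/X$ and $G/Y$ recursively, glue the two trees, and return the result.

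2. If no balanced bond is found, form a family $\mathcal F$. It contains the sides of the listed bonds, the nonempty unions of components of $G-v$ for every vertex $v$, and the complements of these unions. Put $c(\{v\})=0$, and compute, in order of size,
$$c(S)=\min\Bigl\{c(A)+c(B)+D^{(f(A)+f(B)+f(S))/2}\Bigr\}\qquad(S\in\mathcal F).$$
The minimum is over all partitions of $S$ into $A,B\in\mathcal F$. Return the tree attaining $c(V\setminus\{v\})$ for any vertex $v$.

**Running time.** Give each graph in the recursion the weight $|V|-2$. A split divides this weight into the positive parts $|X|-1$ and $|Y|-1$. So there are at most $2n$ graphs, all of maximum degree at most $k$. Each $G-v$ has at most $k$ components, and step 2 is polynomial in $|\mathcal F|$. The time bound follows from Theorem 3. It holds even if a call fails, since the number of trials is fixed in advance.

**Correctness.** Suppose that all earlier calls have succeeded. A smallest balanced cut of value at most $k$ is a bond, by Theorem 2. So whenever step 1 reaches the value $t$, there is no balanced cut of smaller value, and Theorem 3 applies. There are at most $2nk$ calls, so all of them succeed with probability at least $2/3$.

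In that event every split is along a smallest balanced cut. In step 2, all members of $\mathcal F$ have value at most $k$, and $\mathcal F$ contains every side of the tree in Theorem 1. So step 2 returns an optimal feasible tree. Gluing preserves feasibility.

**Error.** A split of value $t$ creates two graphs of weight at least $g(t)-1$. If the recursion has $m\ge1$ such splits, then it has $m+1$ such graphs, none of which descends from another. Their weights sum to at most $n$, so $m\le n/(g(t)-1)\le2n/g(t)$. By Theorem 2, the cost of the returned tree exceeds $\mathrm{opt}(G)$ by at most
$$\sum_{t\ge1}\frac{2n}{qD^{7t}}\,D^{5t}\le\frac{2n}{3q}.$$
If there are free indices, then $\mathrm{opt}(G)=\mathrm{OPT}_k$, and we are done.

Suppose that there are none. If the original graph is not split, we instead minimize $c(S)+c(V\setminus S)+D^{f(S)}$ over $S\in\mathcal F$. This gives $\mathrm{OPT}_k$, by Theorem 1 for $\mathrm{cost}^*$. If the original graph is split along a cut of value $t$, we place the last step at that cut. Since $n\ge g(t)$, this step costs $D^t\le n/(64q)$. As $\mathrm{opt}(G)\le\mathrm{OPT}_k$, the total error is below $n/q\le\varepsilon n$. $\blacksquare$

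### V Proof of Corollary 1

*Proof*: Run the algorithm of Theorem 4 for $k=1,2,\dots$, skipping values below the maximum degree. A run that finds no tree returns nothing. Let $U$ be the least operation number found so far, and stop after run $k$ if $D^{k+1}>U$.

Put $k_0=\lfloor\log_D\mathrm{OPT}\rfloor$. No tensor in an optimal sequence has more than $\mathrm{OPT}$ entries, so $\mathrm{OPT}_{k_0}=\mathrm{OPT}$. Since $U\ge\mathrm{OPT}$, we do not stop before run $k_0$.

With probability at least $2/3$, that run gives $U\le\mathrm{OPT}+\varepsilon n\le2\,\mathrm{OPT}$. We then stop by run $k_0+1$, so every run has $D^k\le\mathrm{OPT}^2$. The time bound follows from $n\le\mathrm{OPT}$ and $\lambda=O(\log\log n)$. $\blacksquare$

### VI Proof of Theorem 5

*Proof*: In this proof $\delta(A)$ denotes the set of indices that lie on exactly one tensor of $A$. An optimal sequence is a monotone circuit with $\mathrm{OPT}$ multiplication gates.

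Conversely, take any monotone circuit for the result, and delete the gates that lead to no output. Call a multiplication gate $\gamma$ *proper* if both of its arguments $F_1,F_2$ are nonconstant. There is no cancellation. So by following a path from $\gamma$ to an output $F$, we obtain a monomial $u$ such that $um_1m_2$ occurs in $F$ for all monomials $m_1$ of $F_1$ and $m_2$ of $F_2$.

Each monomial of $F$ contains exactly one entry of each tensor. These entries agree on shared indices, and their free indices are fixed by $F$. Holding $u$ and $m_2$ fixed, we see that all monomials of $F_1$ involve the same set $A$ of tensors and give the same values to the indices in $\delta(A)$. The same holds for $F_2$, with a set $B$ disjoint from $A$. Let $c(\gamma)$ be the product of the dimensions in $\delta(A)\cup\delta(B)$. This is the operation number of contracting $A$ with $B$.

For an assignment $\sigma$ of values to all indices, trace its monomial backwards from its output. At a sum, choose an argument that contains the monomial, and at a product, choose a factorization. The proper gates met form a pairwise contraction sequence of the whole network. They are distinct, because their sets $A\cup B$ are distinct. So their numbers $c(\gamma)$ sum to at least $\mathrm{OPT}$.

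A gate $\gamma$ is met only if $\sigma$ has the prescribed values on $\delta(A)\cup\delta(B)$. For uniformly random $\sigma$, this has probability at most $1/c(\gamma)$. Taking expectations gives
$$\mathrm{OPT}\le\sum_{\gamma\text{ proper}}c(\gamma)\Pr[\gamma\text{ is met}]\le\#\{\text{proper gates}\}.\qquad\blacksquare$$
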